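# How the Context Distribution Determines Variance-Aware Regret in Neural Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-aware bandit algorithms aim to incur less regret when rewards are less noisy. For neural reward models, existing guarantees of this kind rely on a kernel approximation or on the eluder dimension, which can be exponential. We determine what is achievable without either. For every atomless distribution of $K$ distinct arm features, the minimax regret over reward classes of log-cardinality $s$ is, up to logarithmic factors, the root $R$ of
$$R^2=sT\,\psi\big((\Lambda+R)/T\big).$$
Here $\Lambda$ is the total variance of the played arms and $\psi$ is an expansion profile of the distribution. A single deterministic upper confidence bound (UCB) algorithm attains this rate without knowing the distribution, the variances or the horizon. For ReLU networks with $p$ parameters and independently drawn arms, the minimax regret is
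$$\tilde\Theta\Big(\sqrt{pKT}\,(\Lambda/T)^{\frac1{2K}}+(pK)^{\frac K{2K-1}}T^{\frac{K-1}{2K-1}}\Big).$$
We also find the optimal rate when the variance is summed over all offered arms. For independent arms and sub-Gaussian noise, $O(\log T)$ least-squares fits suffice for optimal regret.

## 1 Introduction

In a contextual bandit, a learner is shown $K$ feature vectors in each of $T$ rounds. It selects one and observes a noisy reward for that choice only. Its regret is the mean reward lost relative to always selecting the best vector.

NeuralUCB (Zhou et al., 2020) and Neural-LinUCB (Xu et al., 2022) model the reward by a network and explore with confidence bounds. Bui, Mallada and Liu (2025) proposed making these bounds sensitive to the noise variance. Their goal was to carry over to networks a feature of linear bandits, where regret scales with the total variance $\Lambda$ in place of $T$ (Zhou et al., 2021; Zhao et al., 2023). Their analysis uses the neural tangent kernel (NTK) approximation.

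Outside that approximation there is an obstacle. Some small reward classes force regret $\Omega(\sqrt T)$ even with no noise (Foster and Rakhlin, 2020; Jia et al., 2024). General variance-aware bounds therefore involve the eluder dimension $d_{\rm elu}$, which can be exponential already for one-hidden-layer ReLU networks (Dong et al., 2021). This leaves open whether low variance helps for general networks, and by how much.

The experiments of Bui et al. suggest where to look, because they build contexts in two ways. Their classification tasks place each arm in its own block of coordinates. Their synthetic tasks draw all arms independently from one distribution. We show that these are the two extreme cases. In the first, low variance does not improve the worst-case rate. In the second, it improves the rate for every reward class, and no atomless distribution of distinct arms does better in the worst case.

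The intuition is as follows. Let $A$ be a set of arms about which the learner is in doubt. It risks losing reward whenever an arm of $A$ is offered, and it observes $A$ for free whenever *all* offered arms lie in $A$. If the second event has probability $v$, our profile $\psi(v)$ bounds the expected number of offered arms in $A$. Free observations leave the doubt unresolved only if they are noisy, or no more numerous than the observations the learner could afford with regret $R$. This suggests $Tv\lesssim\Lambda+R$, and the usual rate $\sqrt{sKT}$ with $K$ replaced by $\psi(v)$.

| Method | Reward model | Variances | Regret, up to logarithms |
|---|---|---|---|
| Bui et al. (2025), oracle version | NTK regime | given | $\bar\xi\sqrt{dT}+d\sqrt\Lambda$ + NTK remainder |
| Foster and Rakhlin (2020) | any class | unused | $\sqrt{sKT}$ |
| Jia et al. (2024); Pacchiano (2024) | any class | hidden | $d_{\rm elu}\sqrt{s\Lambda}+s\,d_{\rm elu}$ |
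| Jia et al. (2024) | any class | given, equal across arms | $\sqrt{s\Gamma}+s\,d_{\rm elu}$ |
| **Algorithm 1** | any class | hidden | $R_s(\Lambda)$ |
| **Algorithm 2** | any class | hidden | $\sqrt{s\Gamma}+R_s(0)$ |

*Table 1. Here $\bar\xi$ bounds the noise, $\Gamma$ is the total variance of all offered arms, and $R_s$ is defined in Eq. (1).*

The contributions, compared with earlier work in Table 1, are these:

- We determine the minimax variance-aware regret for every atomless distribution of distinct arms. It is $R_s(\Lambda)$ in terms of played variance and $\sqrt{s\Gamma}+R_s(0)$ in terms of offered variance, up to logarithms (Theorems 4.1, 4.2 and 4.4).
- We attain the first rate with a deterministic UCB index that needs no tuning and allows the context distribution to change adversarially.
- We prove matching bounds for ReLU networks with independent arms (Corollary 4.5). With two arms the rates are $\sqrt p\,(T\Lambda)^{1/4}+p^{2/3}T^{1/3}$ and $\sqrt{p\Gamma}+p^{2/3}T^{1/3}$.
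- For independent arms and sub-Gaussian noise, we give an optimal algorithm that needs only $O(\log T)$ least-squares fits (Theorem 4.3).

## 2 Background

**Notation.** We write $[k]=\{1,\dots,k\}$, $y_+=\max\{y,0\}$ and $\ell=1+\log T$. The letters $c,C$ denote positive absolute constants that may change between lines. All sets and functions are Borel. For a tuple $X=(x_1,\dots,x_K)$, the number of its entries in $A$ is $|X\cap A|$, and $X\subset A$ means that all entries lie in $A$.

### 2.1 Problem setting

Let $K\ge2$, let $\mathcal X\subseteq\mathbb R^d$, and let $\mathcal D$ be a family of distributions on $\mathcal X^K$. The mean reward is an unknown function $h:\mathcal X\to[0,1]$.

In round $t$, the environment chooses $D_t\in\mathcal D$ from the history and draws $X_t=(x_{t,1},\dots,x_{t,K})\sim D_t$. It then assigns to each arm a reward distribution on $[0,1]$ with mean $h(x_{t,a})$ and variance $\sigma_{t,a}^2$. These distributions may depend on the history and on $X_t$. The learner sees $X_t$, plays $a_t$ and receives $r_t$. With $x_t=x_{t,a_t}$, define
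$$\mathrm{Regret}(T)=\sum_{t=1}^T\Big(\max_ah(x_{t,a})-h(x_t)\Big),\qquad \Lambda_T=\sum_{t=1}^T\sigma_{t,a_t}^2,\qquad\Gamma_T=\sum_{t=1}^T\sum_{a=1}^K\sigma_{t,a}^2 .$$
The *played variance* $\Lambda_T$ corresponds to the noise model of Bui et al. and to the strong adversary of Jia et al. (2024). The *offered variance* $\Gamma_T$ equals $K\Lambda_T$ when the noise level does not depend on the arm, as for their weak adversary.

**Assumption 2.1.** The learner has a finite class $\mathcal F$ of functions $\mathcal X\to[0,1]$, and some $f^*\in\mathcal F$ satisfies $\|f^*-h\|_\infty\le1/T$.

For networks, $\mathcal F$ is obtained by rounding the weights.

### 2.2 The expansion profile

**Definition 2.2.** The *profile* $\psi$ of $\mathcal D$ is the least concave nondecreasing function on $[0,\infty)$ such that
$$\mathbb E_D|X\cap A|\le\psi\big(\mathbb P_D(X\subset A)\big)\qquad\text{for all }D\in\mathcal D,\ A\subseteq\mathcal X .$$
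For $s\ge1$ and $\Lambda\ge0$, let $R_s(\Lambda)$ be the unique positive root of
$$R^2=sT\,\psi\Big(\frac{\Lambda+R}T\Big).\tag{1}$$

The profile does not depend on the reward class. Call $D$ *diffuse* if each $x_a$ has an atomless distribution and the $K$ arms are almost surely distinct.

**Lemma 2.3** (Examples).

- **(a) Independent arms.** If each $D\in\mathcal D$ is a mixture of distributions $\mu^{\otimes K}$, then $\psi(v)\le Kv^{1/K}$.
- **(b) Smoothed arms.** Suppose the arms are arbitrary points of the unit ball plus independent $N(0,\tau^2I)$ perturbations. Then $\psi(v)\le K\exp\big(2/(\theta\tau^2)\big)\,v^{(1-\theta)/K}$ for all $\theta\in(0,1)$, in every dimension.
- **(c) Separate blocks.** If, under some $D\in\mathcal D$, the $K$ arms lie in $K$ fixed disjoint sets, then $\psi(0)\ge K-1$.
- **(d) Diffuse arms.** If every $D\in\mathcal D$ is diffuse, then $\psi(bv)\le b^{1/K}\psi(v)$ for $b\ge1$ and $v>0$. In particular $\psi(v)\ge Kv^{1/K}$ on $[0,1]$.

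The proof is in Appendix A.1. Part (a) covers an adversarial user followed by $K$ candidates sampled independently for that user, as in best-of-$K$ generation.

## 3 Variance-Aware Algorithms

### 3.1 UCB algorithm

The algorithm keeps a weight for each model $f$. A model gains weight when it claims that an offered arm exceeds its index. If it makes that claim about the played arm, it must also bet on the observed reward.

> **Algorithm 1.** Input: $\mathcal F$ and $\delta\in(0,1)$. Set $\iota=\log(6/\delta)$, $s=\log|\mathcal F|+2\iota+1$, $w_1\equiv1$, $M_0=sK$ and $V_0=s$. In round $t$:
>
> 1. Normalize $w_t$ to a distribution $\pi_t$ on $\mathcal F$. Set
> $$\eta_t=\sqrt{s/M_{t-1}},\qquad\lambda_t=\min\Big\{1,\frac s{\eta_tV_{t-1}}\Big\},\qquad\beta_t(z)=\min\{1,\lambda_t+z\}\,\mathbf 1\{z>0\}.$$
> 2. Play an arm with the largest index
> $$U_t(x)=\min\big\{y\ge0:\ \mathbb E_{f\sim\pi_t}\beta_t(f(x)-y)\le\eta_t\big\}.$$
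> 3. Give $f$ the stake $b_t(f)=\beta_t(f(x_t)-U_t(x_t))+\tau_t\mathbf 1\{f(x_t)=U_t(x_t)\}$. If $U_t(x_t)>0$, choose $\tau_t\in[0,\lambda_t]$ so that $\mathbb E_{\pi_t}b_t=\eta_t$. Otherwise set $\tau_t=0$.
> 4. With $z_t(f,x)=(f(x)-U_t(x))_+$ and $u_t(x)=\mathbb E_{\pi_t}z_t(f,x)/\eta_t$, update
> $$w_{t+1}(f)=w_t(f)\,\frac{1+\eta_t\max_az_t(f,x_{t,a})}{1+\frac18b_t(f)\,(f(x_t)-r_t)},$$
> $$M_t=M_{t-1}+\sum_au_t(x_{t,a}),\qquad V_t=V_{t-1}+(r_t-U_t(x_t))^2 .$$

The expectation in step 2 is nonincreasing and right-continuous in $y$, and it vanishes at $y=1$. Its jump at $y$ has size $\lambda_t\pi_t\{f(x)=y\}$. Hence $U_t\in[0,1]$ and $\tau_t$ exists. Since $z\le\beta_t(z)$ on $[0,1]$, we also have $u_t\in[0,1]$.

**Remark 3.1** (Role of the variance). When the residuals are small, $\lambda_t=1$ and the index is an upper quantile of the models' predictions. Every claim on a played arm then carries a full stake, so even rare free observations refute it quickly. Larger residuals lower the stakes on small claims.

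### 3.2 Sampling algorithm

To pay for the offered variance, we add a doubly robust correction (Dudík et al., 2011) to Feel-Good Thompson sampling (Zhang, 2022).

> **Algorithm 2.** Input: $\mathcal F$, $T$ and a number $\bar R\ge R_s(0)$, where $s=\log|\mathcal F|+1$. Epoch $k=0,1,\dots$ starts from the uniform distribution on $\mathcal F$ and uses $\eta=2^{-k}\eta_0$, where $\eta_0=s/(416\,\ell\bar R)$. In round $t$:
>
> 1. Let $\hat a_t(f)$ be the first maximizer of $f(x_{t,a})$. Play $a$ with probability $q_{t,a}=\pi_t\{f:\hat a_t(f)=a\}$.
> 2. Set $\zeta_t(f)=\mathbf 1\{\hat a_t(f)=a_t\}\,(r_t-f(x_t))/(q_{t,a_t}+4\eta)$ and $S_t=\mathbb E_{\pi_t}\zeta_t^2$.
> 3. Update
> $$\pi_{t+1}(f)\propto\pi_t(f)\exp\Big(\eta\max_af(x_{t,a})+\eta\zeta_t(f)-\tfrac1{32}(f(x_t)-r_t)^2\Big).$$
> 4. End the epoch once its sum of $\eta^2S_t$ exceeds $s$.

### 3.3 Practical algorithm

Algorithms 1 and 2 enumerate $\mathcal F$. When the arms are drawn independently from a known $\mu$, least squares is enough. We use inverse gap weighting (Abe and Long, 1999; Simchi-Levi and Xu, 2022) and add exploration of the arms with the *lowest* predicted ranks. These are the only arms that greedy play almost never observes.

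> **Algorithm 3.** Input: $\mathcal F$, $T$, $\mu$ and a noise level $\sigma$. Set $s=\log|\mathcal F|+1$ and $\epsilon=s/R_s(0)$. Epoch $k=0,1,\dots$ has $n_k=2^k$ rounds and uses $\gamma_k=\sqrt{Kn_k/s}/\sigma$. Let $\hat f_k\in\mathcal F$ be a least-squares fit to epoch $k-1$, with $\hat f_0$ arbitrary. In each round:
>
> 1. Compute the ranks $\varrho_a=\mu\{\hat f_k<\hat f_k(x_a)\}+\omega_a\,\mu\{\hat f_k=\hat f_k(x_a)\}$, with independent $\omega_a$ uniform on $[0,1]$.
> 2. Let $\hat a$ have the largest rank, and set $\hat\Delta_a=\hat f_k(x_{\hat a})-\hat f_k(x_a)$.
> 3. Play each $a\ne\hat a$ with probability
> $$q_a=\frac1{4(K+\gamma_k\hat\Delta_a)}+\frac\epsilon4\,\mathbf 1\{\varrho_a^{K-1}\le\epsilon\},$$
> and play $\hat a$ with the remaining probability.

## 4 Theoretical analysis

The upper bounds all use Assumption 2.1. We measure the quality of an index by its failure to cover the offered arms and by its error on the played arm:
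$$\mathrm{miss}_t=\max_a\big(h(x_{t,a})-U_t(x_{t,a})\big)_+,\qquad\mathrm{wid}_t=|U_t(x_t)-h(x_t)| .$$

**Theorem 4.1.** For every $\mathcal D$ and $T$, with probability at least $1-\delta$, Algorithm 1 satisfies
$$\mathrm{Regret}(T)\le\sum_{t=1}^T(\mathrm{miss}_t+\mathrm{wid}_t)\le C\ell^3R_s(\Lambda_T).$$

**Theorem 4.2.** Suppose every $D\in\mathcal D$ is diffuse and $sK\le T$. Then Algorithm 2 satisfies
$$\mathbb E\,\mathrm{Regret}(T)\le72\sqrt{s\,\mathbb E\Gamma_T}+C\ell\bar R .$$

**Theorem 4.3.** Suppose $\mathcal D=\{\mu^{\otimes K}\}$ with $\mu$ atomless, and $sK\le T$. Suppose that, given the history, $X_t$ and the learner's random choices, $r_t-h(x_t)$ is centered and $\sigma$-sub-Gaussian, with $\sigma\ge T^{-1/2}$. Then Algorithm 3 makes $O(\log T)$ least-squares fits and satisfies
$$\mathbb E\,\mathrm{Regret}(T)\le C\big(\sigma\sqrt{sKT}+\ell R_s(0)\big).$$

The proofs are in Appendices A.2–A.4. The next theorem shows that all three rates are optimal. In particular, it applies when $\mathcal D$ consists of any single diffuse distribution.

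**Theorem 4.4.** Suppose every $D\in\mathcal D$ is diffuse. Let $s\ge1$ be an integer with $sK\le T$, and let $\Lambda\in[0,T]$ and $\Gamma\in[0,KT]$. In each case below there are a distribution $D\in\mathcal D$ used in every round, a class with $|\mathcal F|\le(KT+1)^s$, and an environment for each $h\in\mathcal F$, such that:

- **(a)** $\Lambda_T\le\Lambda$ always, and every algorithm has expected regret at least $cR_s(\Lambda)-1$ for some $h$.
- **(b)** $\Gamma_T\le\Gamma$ always, the noise is $\sqrt{\Gamma/(KT)}$-sub-Gaussian, and every algorithm has expected regret at least $c(\sqrt{s\Gamma}+R_s(0))-1$ for some $h$.

Both statements hold even if the algorithm knows $D$ and sees every $\sigma_{t,a}$ before acting.

The proof is in Appendix A.5. Lemma A.1(c) gives $R_{bs}\le bR_s$ for $b\ge1$, so the class size in this theorem costs only a logarithmic factor. For independent arms, the hard class can be taken to consist of small networks.

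**Corollary 4.5** (ReLU networks). Let the arms be drawn independently from a distribution on $[-1,1]^d$ whose first coordinate has density at most $\bar\mu$. An example is the uniform distribution on the sphere for $d\ge3$. Let $h$ range over ReLU networks of bounded depth (allowing one hidden layer), with outputs clipped to $[0,1]$ and at most $p$ nonzero parameters, each of magnitude at most $B$. Assume $19\le p\le T/K$ and $B\ge\bar\mu T^3$. Up to factors polylogarithmic in $dBT$, the minimax expected regret is
$$\sqrt{pKT}\,\Big(\frac\Lambda T\Big)^{\frac1{2K}}+(pK)^{\frac K{2K-1}}T^{\frac{K-1}{2K-1}}\qquad\text{under }\Lambda_T\le\Lambda\le T,$$
$$\sqrt{p\Gamma}+(pK)^{\frac K{2K-1}}T^{\frac{K-1}{2K-1}}\qquad\text{under }\Gamma_T\le\Gamma\le KT .$$

The proof is in Appendix A.6.

**Remark 4.6** (Comparison with NTK bounds). The synthetic tasks of Bui et al. have four independent arms. Under that context distribution, the noiseless minimax regret for networks is $\tilde\Theta(p^{4/7}T^{3/7})$. Low variance therefore gives a polynomial gain over $\sqrt T$. However, a bound of the linear-bandit form $\mathrm{poly}(p,d,\log T)(1+\sqrt\Lambda)$ is impossible without further restrictions on the network.

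**Remark 4.7** (Other contexts). By Lemma 2.3(b) and (d), a Gaussian perturbation of any fixed size gives adversarial contexts the same exponents as independent arms, for fixed $K$. By (c), separate blocks give $R_s(\Lambda)\asymp\sqrt{sKT}$ for every $\Lambda$. Since always $\psi\le K$, Algorithm 1 has regret $\tilde O(\sqrt{sKT})$ on fully adversarial contexts, although it is deterministic.

## 5 Related work

**Variance-aware bandits.** Zhou et al. (2021), Zhao et al. (2023) and He and Gu (2025) treat linear rewards. For general classes, the closest work is Jia et al. (2024), together with Pacchiano (2024). They bound regret through the eluder dimension and allow the worst contexts. We fix the context distribution and allow the worst class. Their bounds can be smaller when $d_{\rm elu}$ is small, while ours apply however large it is.

Our lower bound uses the familiar device of a safe arm and a hidden good arm (Foster and Rakhlin, 2020; Wei et al., 2020; Jia et al., 2024). The new step embeds it in an arbitrary diffuse distribution while accounting for free observations.

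**Optimism for general classes.** Xu and Zeevi (2020) obtain optimal worst-case regret with a deterministic optimistic rule for i.i.d. contexts. Chase and Mehalel (2024) give a deterministic apple-tasting algorithm that raises the weight of experts whose claims go untested. Algorithm 1 builds on that idea and on testing by betting (Waudby-Smith and Ramdas, 2024). Its index resembles an M-quantile (Breckling and Chambers, 1988). The shifted denominator in Algorithm 2 is implicit exploration (Kocák et al., 2014).

**Free exploration.** Diverse or smoothed contexts make greedy play succeed for linear rewards (Kannan et al., 2018; Bastani et al., 2021). Slivkins et al. (2025) characterize its asymptotic success for finite reward structures. Wang et al. (2026) avoid the eluder dimension for a KL-regularized objective. To our knowledge, the effect of the context distribution on minimax variance-aware regret over arbitrary classes had not been determined.

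## 6 Conclusion

For general reward classes, the value of low variance is governed by one function of the context distribution: how often a set of arms can be offered without filling the whole menu. Eq. (1) converts this profile into the minimax regret, and a deterministic UCB index attains it adaptively. For networks with independent arms, low variance yields a polynomial improvement with explicit, optimal exponents. Attaining the general rates with only a regression oracle remains open.

## References

- N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. ICML, 1999.
- H. Bastani, M. Bayati and K. Khosravi. Mostly exploration-free algorithms for contextual bandits. *Management Science*, 2021.
- J. Breckling and R. Chambers. M-quantiles. *Biometrika*, 1988.
- H. M. Bui, E. Mallada and A. Liu. Variance-aware linear UCB with deep representation for neural contextual bandits. AISTATS, 2025. arXiv:2411.05979.
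- Z. Chase and I. Mehalel. Deterministic apple tasting. arXiv:2410.10404, 2024.
- K. Dong, J. Yang and T. Ma. Provable model-based nonlinear bandit and reinforcement learning: shelve optimism, embrace virtual curvature. NeurIPS, 2021.
- M. Dudík, J. Langford and L. Li. Doubly robust policy evaluation and learning. ICML, 2011.
- D. Foster and A. Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. ICML, 2020.
- J. He and Q. Gu. Variance-dependent regret lower bounds for contextual bandits. arXiv:2503.12020, 2025.
- Z. Jia, J. Qian, A. Rakhlin and C.-Y. Wei. How does variance shape the regret in contextual bandits? NeurIPS, 2024.
- S. Kannan, J. Morgenstern, A. Roth, B. Waggoner and Z. S. Wu. A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. NeurIPS, 2018.
- T. Kocák, G. Neu, M. Valko and R. Munos. Efficient learning by implicit exploration in bandit problems with side observations. NeurIPS, 2014.
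- A. Pacchiano. Second order bounds for contextual bandits with function approximation. arXiv:2409.16197, 2024.
- D. Simchi-Levi and Y. Xu. Bypassing the monster: a faster and simpler optimal algorithm for contextual bandits under realizability. *Mathematics of Operations Research*, 2022.
- A. Slivkins, Y. Xu and S. Zuo. Greedy algorithm for structured bandits: a sharp characterization of asymptotic success/failure. arXiv:2503.04010, 2025.
- Z. Wang, H. Hong and H. Wang. When greedy sampling explores: KL-regularized contextual bandits without eluder-dimension dependence. arXiv:2609.13564, 2026.
- I. Waudby-Smith and A. Ramdas. Estimating means of bounded random variables by betting. *JRSS B*, 2024.
- C.-Y. Wei, H. Luo and A. Agarwal. Taking a hint: how to leverage loss predictors in contextual bandits? COLT, 2020.
- P. Xu, Z. Wen, H. Zhao and Q. Gu. Neural contextual bandits with deep representation and shallow exploration. ICLR, 2022.
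- Y. Xu and A. Zeevi. Upper counterfactual confidence bounds: a new optimism principle for contextual bandits. arXiv:2007.07876, 2020.
- T. Zhang. Feel-Good Thompson sampling for contextual bandits and reinforcement learning. *SIAM Journal on Mathematics of Data Science*, 2022.
- H. Zhao, J. He, D. Zhou, T. Zhang and Q. Gu. Variance-dependent regret bounds for linear bandits and reinforcement learning: adaptivity and computational efficiency. COLT, 2023.
- D. Zhou, L. Li and Q. Gu. Neural contextual bandits with UCB-based exploration. ICML, 2020.
- D. Zhou, Q. Gu and C. Szepesvári. Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. COLT, 2021.

---

# Supplementary Material

**Limitations.**

1. Optimality is up to logarithms and is worst-case over classes of a given size. For networks it is proved under independent arms, with polynomially large weights allowed.
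2. Algorithms 1 and 2 are statistical results and are not computationally efficient for networks. Algorithm 3 assumes a least-squares oracle.
3. The gain over $\sqrt{sKT}$ fades once $K$ is of order $\log T$. Theorem 4.4 shows that this is unavoidable.
4. We report no experiments.

## A Proofs

We use two elementary lemmas throughout.

**Lemma A.1.** The profile and the root in Eq. (1) are well defined. Moreover:

- **(a)** $K\min\{v,1\}\le\psi(v)\le K$, and $\psi(bv)\le b\psi(v)$ for $b\ge1$.
- **(b)** For $g:\mathcal X\to[0,1]$ and $D\in\mathcal D$, we have $\mathbb E_D\sum_ag(x_a)\le\psi(\mathbb E_D\min_ag(x_a))$.
- **(c)** $\min\{sK,T\}\le R_s(\Lambda)\le\sqrt{sKT}$. If $b\ge1$, $Q\ge0$ and $Q^2\le bsT\psi((\Lambda+Q)/T)$, then $Q\le bR_s(\Lambda)$.

*Proof.* The constant $K$ is admissible in Definition 2.2, and a pointwise infimum of admissible functions is admissible. The sets $\emptyset$ and $\mathcal X$ give $\psi(0)\ge0$ and $\psi(1)=K$, so (a) follows from concavity. By (a), the continuous function $\psi((\Lambda+R)/T)/R^2$ decreases strictly from $\infty$ to $0$ on $R>0$. Hence the root is unique.

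For (b), apply the definition to $A=\{g>y\}$, integrate over $y\in[0,1]$, and use Jensen's inequality.

The first claim of (c) follows from (a). For the second, suppose $Q\ge R=R_s(\Lambda)$. Then $\psi((\Lambda+Q)/T)\le(Q/R)\,\psi((\Lambda+R)/T)$, so $Q^2\le bQR$. ∎

**Lemma A.2.** Let $Y_t\in[0,b]$ be adapted to a filtration, with conditional means $\bar Y_t$. Each of the inequalities
$$\sum_{t\le T}Y_t\le2\sum_{t\le T}\bar Y_t+2b\iota,\qquad\sum_{t\le T}\bar Y_t\le2\sum_{t\le T}Y_t+2b\iota$$
holds with probability at least $1-\exp(-\iota)$.

*Proof.* On $[0,1]$ we have $\exp(y)\le1+2y$ and $\exp(-y)\le1-y/2$. Thus $\exp\big(\sum(Y_t-2\bar Y_t)/b\big)$ and $\exp\big(\sum(\bar Y_t/2-Y_t)/b\big)$ have expectation at most one. Apply Markov's inequality. ∎

### A.1 Proof of Lemma 2.3

**(a)** Jensen's inequality gives $K\,\mathbb E\mu(A)\le K(\mathbb E\mu(A)^K)^{1/K}$.

**(b)** Let $P_a$ be the distribution of arm $a$, and let $v=\prod_aP_a(A)$. Some $a$ has $P_a(A)\le v^{1/K}$. The centers are at distance at most $2$, so Hölder's inequality gives, for every $a'$,
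$$P_{a'}(A)\le P_a(A)^{1-\theta}\,\|dP_{a'}/dP_a\|_{L^{1/\theta}(P_a)}\le v^{(1-\theta)/K}\exp\big(2/(\theta\tau^2)\big).$$
Sum over $a'$. The resulting bound is concave and nondecreasing in $v$.

**(c)** Take $A$ to be the union of $K-1$ of the sets.

**(d)** Fix $D\in\mathcal D$, a set $A_0$, $\rho\in(0,1]$ and $\varepsilon>0$. Using small cubes in a large box, choose a finite partition that separates the $K$ arms with probability at least $1-\varepsilon$. Keep each part independently with probability $\rho$, and let $A$ be the kept portion of $A_0$. Averaging Definition 2.2 over $A$ gives
$$\rho\,\mathbb E_D|X\cap A_0|\le\psi\big(\rho^K\mathbb P_D(X\subset A_0)+\varepsilon\big).$$
By minimality, $\psi(v)\le\psi(\rho^Kv+\varepsilon)/\rho$. Let $\varepsilon\to0$, using continuity on $(0,\infty)$, and take $\rho=b^{-1/K}$. The last claim follows from $\psi(1)=K$. ∎

### A.2 Proof of Theorem 4.1

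The played arm has the largest index, so the regret of round $t$ is at most $\mathrm{miss}_t+\mathrm{wid}_t$. If $s>T$, the theorem follows from Lemma A.1(c). Assume $s\le T$, and put $m_t=\sum_au_t(x_{t,a})$ and $W_t=\sum_fw_t(f)$. We use six events, each failing with probability at most $\exp(-\iota)=\delta/6$.

**Step 1: one round.** Condition on everything preceding $r_t$ and drop the index $t$. Below, $f,h,U,z,u,\sigma$ are evaluated at the played arm. Let
$$\alpha=\eta\max_az(f,x_a)\in[0,1],\qquad y=b(f-r)/8\in[-\tfrac18,\tfrac18].$$
Then $(1+\alpha)/(1+y)\le1-y+2y^2+2\alpha$ and $\mathbb E_\pi\alpha\le\eta^2m$.

Whenever $b>0$ we have $f=U+z$. Also $b\le\min\{1,\lambda+z\}$ and $|f-h|\le1$. Therefore
$$\mathbb E_r[-y]=\frac b8(h-U-z),\qquad\mathbb E_r[2y^2]=\frac{b^2}{32}\big(\sigma^2+(f-h)^2\big)\le\frac b{32}\big(\lambda\sigma^2+2z+\mathrm{wid}\big).$$
We have $\mathbb E_\pi b\le\eta$, with equality unless $U=0$, in which case $h-U\ge0$. In both cases
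$$(h-U)\,\mathbb E_\pi b\le\eta(h-U)\le\eta(2\,\mathrm{miss}-\mathrm{wid}).$$
Finally, $b\ge\lambda$ when $z>0$, so $\mathbb E_\pi[bz]\ge\lambda\eta u$. Together these give $\mathbb E_r[W_{t+1}/W_t]\le1+G_t$, where
$$G_t=\tfrac14\eta_t\mathrm{miss}_t-\tfrac3{32}\eta_t\mathrm{wid}_t-\tfrac1{16}\eta_t\lambda_tu_t(x_t)+\tfrac1{32}\eta_t\lambda_t\sigma_{t,a_t}^2+2\eta_t^2m_t .$$

**Step 2: comparison with $f^*$.** The process $W_{t+1}\exp(-\sum_{i\le t}G_i)$ is a nonnegative supermartingale. By Markov's inequality, on the first event,
$$\log W_{T+1}\le\log|\mathcal F|+\iota+\sum_tG_t .$$
Each denominator in the update of $w_t(f^*)$ has conditional mean at most $1+1/(8T)$. On the second event, their product is at most $\exp(\iota+1/8)$. Since $\log(1+\alpha)\ge\alpha/2$ on $[0,1]$,
$$\log W_{T+1}\ge\log w_{T+1}(f^*)\ge\tfrac12\sum_t\eta_t\mathrm{miss}_t-\iota-1 .$$
Combining the two bounds and multiplying by $16$ yields
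$$\sum_t\eta_t\big(\mathrm{miss}_t+\mathrm{wid}_t+\lambda_tu_t(x_t)\big)\le16s+\tfrac12\sum_t\eta_t\lambda_t\sigma_{t,a_t}^2+32\sum_t\eta_t^2m_t.\tag{2}$$

**Step 3: the adaptive parameters.** Since $m_t\le M_{t-1}$ and $M_T\le(1+T)M_0$,
$$\sum_t\eta_t^2m_t=s\sum_t\frac{m_t}{M_{t-1}}\le2s\log\frac{M_T}{M_0}\le2s\ell .$$
Likewise, the variables $s(r_t-U_t(x_t))^2/V_{t-1}\in[0,1]$ sum to at most $2s\ell$. Their conditional means are at least $\eta_t\lambda_t\sigma_{t,a_t}^2$. On the third event, Lemma A.2 gives $\sum_t\eta_t\lambda_t\sigma_{t,a_t}^2\le5s\ell$. So the right side of (2) is at most $83s\ell$.

Let $Q=\sqrt{sM_T}\ge s$ and $P=\sum_tu_t(x_t)$. We have $\eta_t\ge s/Q$ and $\eta_t\lambda_t\ge s/(Q+V_T)$. Hence
$$\sum_t(\mathrm{miss}_t+\mathrm{wid}_t)\le83\ell Q,\qquad P\le83\ell(Q+V_T).\tag{3}$$
The increment of $V_t$ has conditional mean $\sigma_{t,a_t}^2+\mathrm{wid}_t^2$. On the fourth event, Lemma A.2 and (3) give $V_T\le2s+2\Lambda_T+166\ell Q$. Consequently
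$$2P+s\le C\ell^2(\Lambda_T+Q).\tag{4}$$

**Step 4: the profile.** The function $u_t:\mathcal X\to[0,1]$ is fixed before $X_t$ is drawn. Let $\bar u_t=\mathbb E_{D_t}\min_au_t(x_a)$. Since $\min_au_t(x_{t,a})\le u_t(x_t)$, Lemma A.2 gives $\sum_t\bar u_t\le2P+s$ on the fifth event. On the sixth, Lemmas A.2 and A.1(b) give
$$M_T\le2sK+2\sum_t\psi(\bar u_t)\le4T\psi\Big(\frac{2P+s}T\Big).$$
The last step uses concavity and $sK\le T\psi(s/T)$. By (4) and Lemma A.1(a),
$$Q^2\le C\ell^2sT\psi\big((\Lambda_T+Q)/T\big).$$
Lemma A.1(c) gives $Q\le C\ell^2R_s(\Lambda_T)$, and (3) completes the proof. ∎

### A.3 Proof of Theorem 4.2

By Lemma A.1(c), $\bar R\ge s\ge1$, so $\eta\le1/416$ throughout.

**Step 1: one round.** Condition on everything preceding $a_t$ and drop the index $t$. Write $h_a=h(x_a)$ and $e_a(f)=f(x_a)-h_a$. Let $\bar h=\sum_aq_ah_a$ and $\mathrm{reg}=\max_ah_a-\bar h$. Define
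$$\nu(x)=\mathbb E_\pi(f(x)-h(x))^2,\qquad u(x)=\min\big\{1,\sqrt{\nu(x)/(4\eta)}\big\},$$
and put $m=\sum_au(x_a)$ and $\bar\nu=\sum_aq_a\nu(x_a)$. The function $u$ is fixed before the contexts are drawn. Also $\nu\le u$ and $\bar\nu\ge4\eta\min_au(x_a)^2$.

Up to a term independent of $f$, the exponent in the update is
$$Y(f)=\eta(h_{\hat a(f)}-\bar h)+\eta\,e_{\hat a(f)}(f)+\eta\,\zeta(f)-\tfrac1{32}\big[(f(x_t)-r)^2-(h(x_t)-r)^2\big].$$
Since $\eta|\zeta|\le1/4$, we have $|Y|\le1$.

Take expectations over $f\sim\pi$ and, independently, the action and reward. The first term has mean zero. For fixed $f$ with $\hat a(f)=a$, the mean of $\zeta(f)$ is $-q_ae_a(f)/(q_a+4\eta)$. Therefore
$$\mathbb EY=4\eta^2\sum_a\frac{\mathbb E_\pi[\mathbf 1\{\hat a(f)=a\}\,e_a(f)]}{q_a+4\eta}-\frac{\bar\nu}{32}\le4\eta^2m-\frac{\bar\nu}{32},$$
because the numerator is at most $\min\{q_a,\sqrt{q_a\nu(x_a)}\}$.

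The four terms of $Y$ have second moments at most $\eta^2\mathrm{reg}$, $\eta^2m$, $\eta^2\mathbb ES$ and $\bar\nu/256$, respectively. For the first, the variance of $h_a$ under $q$ is at most the mean squared gap, which is at most $\mathrm{reg}$. Thus
$$\mathbb E[Y+Y^2]\le4\eta^2\mathrm{reg}+4\eta^2\mathbb ES+8\eta^2m-\frac\eta{16}\min_au(x_a)^2.\tag{5}$$
We also have
$$\mathbb ES=\sum_a\frac{q_a\,\mathbb E_\pi[\mathbf 1\{\hat a(f)=a\}(\sigma_a^2+e_a(f)^2)]}{(q_a+4\eta)^2}\le\sum_a\sigma_a^2+\sum_a\frac{\min\{q_a,\nu(x_a)\}}{q_a+4\eta}\le\sum_a\sigma_a^2+m.\tag{6}$$
Finally, Assumption 2.1 gives $\mathbb EY(f^*)\ge\eta\,\mathrm{reg}-1/T$.

**Step 2: summing over epochs.** Define
$$M=\mathbb E\sum_tm_t,\qquad P=\mathbb E\sum_t\min_au_t(x_{t,a})^2 .$$
The increment of $\log\pi(f^*)$ is at least $Y(f^*)-\mathbb E_\pi[Y+Y^2]$. Within an epoch, these increments sum to at most $\log|\mathcal F|$, and $\sum\eta^2S_t\le s+1/16\le2s$. Divide each round's inequality by its $\eta$, sum, and use (5). This gives
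$$\tfrac12\mathbb E\,\mathrm{Regret}(T)+\frac P{16}\le9\,\mathbb E\sum_k\frac{2^ks}{\eta_0}+8\eta_0M,$$
where $k$ ranges over the epochs that begin.

If epoch $k\ge1$ begins, the stopping rule gives $2^ks/\eta_0\le2\sqrt{s\sum_tS_t}$. The sum over $k$ is therefore at most $2s/\eta_0+4\sqrt{s\sum_tS_t}$. Use Jensen's inequality, (6), and $2\sqrt{sM}\le s/\eta_0+\eta_0M$ to obtain
$$\tfrac12\mathbb E\,\mathrm{Regret}(T)+\frac P{16}\le\frac{36s}{\eta_0}+36\sqrt{s\,\mathbb E\Gamma_T}+26\eta_0M.\tag{7}$$

**Step 3: the profile.** Let $v=(P+\bar R)/T\ge1/T$. By Markov's inequality, the time average of $\mathbb P(\min_au_t(x_{t,a})>y)$ is at most $v/y^2$. Apply Definition 2.2 to $\{u_t>y\}$, then Jensen's inequality, and then Lemma 2.3(d) with $K\ge2$:
$$M\le T\int_0^1\psi(v/y^2)\,dy\le T\psi(v)\int_0^1\min\{1/y,\sqrt T\}\,dy\le\ell\,T\psi(v).$$
Here we also used $\psi\le\psi(1)\le\sqrt T\,\psi(v)$.

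Since $\bar R\ge R_s(0)$, we have $T\psi(\bar R/T)\le\bar R^2/s$. Lemma A.1(a) then gives $T\psi(v)\le\bar R(\bar R+P)/s$. Hence $26\eta_0M\le(\bar R+P)/16$. The terms in $P$ cancel in (7), which proves the theorem. ∎

### A.4 Proof of Theorem 4.3

By Lemma 2.3(a) and (d), $\psi(v)=Kv^{1/K}$ on $[0,1]$. Write $R_0=R_s(0)\le T$. Eq. (1) gives $\epsilon=(R_0/T)^{1-1/K}/K$, so
$$\epsilon\le1/K,\qquad TK\epsilon^{K/(K-1)}\le R_0 .$$
Thus $q_{\hat a}\ge1/2$, and $1/q_a\le4(K+\gamma_k\hat\Delta_a)$ for every arm.

The ranks are independent and uniform. Given $(x_a,\varrho_a)$, arm $a$ has the top rank with probability $\varrho_a^{K-1}$. Considering the cases $\varrho_a^{K-1}>\epsilon$ and $\varrho_a^{K-1}\le\epsilon$ gives
$$\mathbb E[q_a\mid x_a]\ge\epsilon/4.\tag{8}$$

**Step 1: least squares.** Condition on the start of a complete epoch $k$. For a fresh round of that epoch, set
$$\mathcal E(f)=\mathbb E\sum_aq_a\min\{(f-h)^2(x_a),\sigma^2\}.$$
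Let $\mathcal L(f)$ be the sum over the epoch of $e^2-2e\xi$, where $e=(f-h)(x_t)$ and $\xi=r_t-h(x_t)$. Sub-Gaussianity gives
$$\mathbb E_\xi\exp\Big(-\frac{e^2-2e\xi}{4\sigma^2}\Big)\le\exp\Big(-\frac{e^2}{8\sigma^2}\Big)\le1-\frac{\min\{e^2,\sigma^2\}}{16\sigma^2}.$$
Therefore
$$\mathbb E\sum_f\exp\Big(\frac{n_k\mathcal E(f)}{16\sigma^2}-\frac{\mathcal L(f)}{4\sigma^2}\Big)\le|\mathcal F| .$$
Keep the term $f=\hat f_{k+1}$ and apply Jensen's inequality. Since $\mathbb E\mathcal L(\hat f_{k+1})\le\mathbb E\mathcal L(f^*)\le1/T\le\sigma^2$, we get
$$\mathbb E\,\mathcal E(\hat f_{k+1})\le16\sigma^2s/n_k.\tag{9}$$

**Step 2: an error recursion.** For a fresh context with true gaps $\Delta_a=\max_{a'}h(x_{a'})-h(x_a)$, let
$$\mathrm{err}_k=\max_a\big\{|\hat f_k-h|(x_a)-\Delta_a/4\big\}\ge0 .$$
The triangle inequality gives
$$\hat\Delta_a\le\tfrac54\Delta_a+2\,\mathrm{err}_k,\qquad\tfrac34\Delta_a\le\hat\Delta_a+2\,\mathrm{err}_k.\tag{10}$$
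Put $e_a=|\hat f_{k+1}-h|(x_a)$. By the arithmetic–geometric mean inequality,
$$e_a\le\frac1{32\gamma_kq_a}+8\gamma_kq_a\min\{e_a^2,\sigma^2\}+\mathbf 1\{e_a>\sigma\}.$$
By (10), the first term is at most $K/(8\gamma_k)+\Delta_a/4+\mathrm{err}_k/4$. Bound the other two terms by their sums over $a$, and use (8) and (9):
$$\mathbb E\,\mathrm{err}_{k+1}\le\tfrac14\mathbb E\,\mathrm{err}_k+\frac K{8\gamma_k}+\Big(8\gamma_k+\frac4{\epsilon\sigma^2}\Big)\frac{16\sigma^2s}{n_k}.$$
So $E_k=n_k\mathbb E\,\mathrm{err}_k$ satisfies $E_0\le1$ and $E_{k+1}\le E_k/2+C(\sigma\sqrt{sKn_k}+R_0)$. Summing gives $\sum_kE_k\le C(\sigma\sqrt{sKT}+\ell R_0)$.

By (10), the expected regret of a round in epoch $k$ is at most
$$C\big(K/\gamma_k+K\epsilon^{K/(K-1)}+\mathbb E\,\mathrm{err}_k\big).$$
Summing over rounds proves the theorem. ∎

### A.5 Proof of Theorem 4.4

**Lemma A.3.** There is an absolute constant $L\ge8$ with the following property. Suppose every $D\in\mathcal D$ is diffuse. Let $s,n\ge1$ be integers and let $\Delta\in(0,\frac14]\cup\{\frac12\}$, with
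$$n\le T/L^3,\qquad L^3\Delta^2n^2\le sT\psi(n/T).$$
Then there are $D\in\mathcal D$ and a class with $|\mathcal F|\le(KT+1)^s$ for which every algorithm has worst-case expected regret at least $\Delta n/32$. The environments satisfy $\Lambda_T\le n(\frac14-\Delta^2)$, and the learner can compute all variances before acting.

*Proof.* **Step 1: parameters.** Let $v=L^3n/T\le1$. There are $D\in\mathcal D$ and a set $A_0$ such that $\mu_0=\mathbb E_D|X\cap A_0|$ and $v_0=\mathbb P_D(X\subset A_0)$ satisfy
$$\mu_0\ge\psi(v)\,\frac{v+v_0}{4v}.\tag{11}$$
Otherwise $y\mapsto\psi(v)(v+y)/(4v)$ would be admissible in Definition 2.2, although its value at $v$ is $\psi(v)/2$. Set
$$\rho=\frac{\psi(v)}{4L^2\mu_0}\le\frac v{L^2(v+v_0)},\qquad N=\Big\lfloor\frac{T\rho\mu_0}n\Big\rfloor,\qquad g=\min\{s,n\}.$$
Since $T\rho\mu_0/n=T\psi(v)/(4L^2n)\ge KL/4$, we have
$$\frac{KL}8\le N\le KT,\qquad n\le\frac{T\rho\mu_0}N\le2n,\qquad T\rho^Kv_0\le\frac nL,\qquad\frac{\Delta^2n}{gN}\le\frac8L.\tag{12}$$
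The third bound uses $\rho^Kv_0\le\rho^2v_0\le v/L^4$. The fourth follows from the hypothesis on $\Delta$ when $g=s$, and from $N\ge L/4$ when $g=n$.

**Step 2: the instance.** The $KT$ offered arms are almost surely distinct. Choose a finite partition that separates them with probability at least $1-\varepsilon$. Independently give each part a uniform label in $[g]\times[N]$ with probability $\rho$, and no label otherwise. Let $A_{j,i}$ be the portion of $A_0$ labelled $(j,i)$, and let $A=\bigcup_{j,i}A_{j,i}$. The learner is told the labelling.

Draw $J_1,\dots,J_g$ independently. Each equals $0$ with probability $1/2$ and is otherwise uniform on $[N]$. Call an arm *good* if it lies in some $A_{j,J_j}$, where $A_{j,0}=\emptyset$. Define
$$h_J=\tfrac12+\Delta\ \text{ on good arms},\qquad h_J=\tfrac12-\Delta\ \text{ on the rest of }A,\qquad h_J=\tfrac12\ \text{ outside }A .$$
There are at most $(N+1)^g$ such functions.

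Call the first $n$ pulls in $A$ *early*. Early pulls have Bernoulli rewards, and all other rewards are noiseless. This gives both claims about variances.

**Step 3: counting.** Let $Z$ count the rounds with $X_t\subset A$. Let $Y$ count the rounds offering a good arm, and $Y_j$ those offering an arm of $A_{j,J_j}$. Let $G_j\le Y_j$ count the early pulls in $A_{j,J_j}$, and put $G=\sum_jG_j$.

If there are $n$ early pulls, at least $n-G-Z$ of them select a non-good arm of $A$ while an arm outside $A$ is available. If there are fewer, the learner misses a good arm in $Y-G$ rounds. In either case,
$$\mathrm{Regret}(T)\ge\Delta\big(\min\{n,Y\}-G-Z\big).\tag{13}$$

The variables $Y,Y_j,Z$ are bounded and do not depend on the learner. Up to errors vanishing as $\varepsilon\to0$, we may compute their expectations as if every offered arm were labelled independently. We suppress these errors.

By (12), $\mathbb EZ\le n/L$. Given $J$, the variable $Y_j$ is binomial with mean at most $2n/g$. Since $g\le n$, this gives $\mathbb EY_j^2\le6n^2/g^2$.

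With probability at least $1/2$, at least $g/2$ of the $J_j$ are nonzero. In that case each round offers a good arm with probability at least
$$\mathbb E\Big[1-\Big(1-\frac\rho{2N}\Big)^{|X\cap A_0|}\Big]\ge\frac{\rho\mu_0}{4N}\ge\frac n{4T}.$$
For $H\sim\mathrm{Bin}(T,n/(4T))$, we have $\mathbb E\min\{n,H\}\ge\mathbb E[H-H^2/(4n)]\ge n/8$. Hence $\mathbb E\min\{n,Y\}\ge n/16$.

**Step 4: few early pulls are good.** Fix the labelling, an index $j$, and all coordinates of $J$ except $J_j$. Let $\mathbb P_i$ be the distribution of the interaction when $J_j=i$, stopped after the $n$th pull in $A$ or at time $T$. Let $n_{j,i}$ count the early pulls in $A_{j,i}$. Then
$$\mathrm{TV}(\mathbb P_0,\mathbb P_i)\le\sqrt{8\Delta^2\,\mathbb E_0n_{j,i}}.$$
For $\Delta\le1/4$, this follows from the chain rule and Pinsker's inequality, since each such pull contributes divergence at most $16\Delta^2$. For $\Delta=1/2$, the two interactions agree until the first such pull, so their distance is at most $\min\{1,\mathbb E_0n_{j,i}\}$.

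Let $\theta=n/(g\sqrt L)$. Under the same conditioning, the probability of $G_j>\theta$ is
$$\frac1{2N}\sum_{i=1}^N\mathbb P_i(n_{j,i}>\theta)\le\frac1{2N}\sum_{i=1}^N\Big(\frac{\mathbb E_0n_{j,i}}\theta+\sqrt{8\Delta^2\,\mathbb E_0n_{j,i}}\Big).$$
Since $\mathbb P(J_j=0)=1/2$, we have $\sum_{j,i}\mathbb E[n_{j,i}\mid J_j=0]\le2n$. Remove the conditioning and sum over $j$. Jensen's inequality and (12) give
$$\sum_j\mathbb P(G_j>\theta)\le\frac n{N\theta}+2g\sqrt{\frac{\Delta^2n}{gN}}\le\frac{10g}{\sqrt L}.$$
As $G_j\le\theta+Y_j\mathbf 1\{G_j>\theta\}$, the Cauchy–Schwarz inequality yields
$$\mathbb EG\le\frac n{\sqrt L}+\sqrt{\frac{6n^2}g\cdot\frac{10g}{\sqrt L}}\le9nL^{-1/4}.$$

Choose $L$ with $9L^{-1/4}+1/L<1/32$, and then take $\varepsilon$ small. By (13), the average regret is at least $\Delta n/32$. This holds for every assignment of an algorithm to each of the finitely many labellings. So some fixed labelling is hard for all algorithms. ∎

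*Proof of Theorem 4.4.* **(a)** Let $R=R_s(\Lambda)$, $H=\max\{\Lambda,R\}\le T$ and $n=\lfloor H/L^3\rfloor$. If $n=0$, the claim is trivial for $c\le L^{-3}$. Otherwise take $\Delta=1/2$ when $\Lambda\le R$, and $\Delta=R/(4\Lambda)$ when $\Lambda>R$.

In both cases $R/(4H)\le\Delta\le R/(2H)$ and $n(\frac14-\Delta^2)\le\Lambda$. By Lemma A.1(a) and Eq. (1),
$$sT\psi(n/T)\ge\frac n{2H}\,sT\psi(2H/T)\ge\frac{nR^2}{2H}\ge L^3\Delta^2n^2 .$$
Lemma A.3 gives regret at least $\Delta n/32\ge R/(256L^3)$.

**(b)** Part (a) with $\Lambda=0$ uses entirely noiseless rewards and gives $cR_s(0)-1$.

Next take the instance of (a) with $\Lambda=T$, for which $R_s(T)=\sqrt{sKT}$. Shrink all rewards towards $1/2$ by the factor $\sqrt{\Gamma/(KT)}$. Every reward now lies in an interval of that length, which gives the variance and sub-Gaussian conditions. The regret is at least $c\sqrt{s\Gamma}-1$.

Use whichever of the two instances has the larger bound, and halve $c$. ∎

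### A.6 Proof of Corollary 4.5

Here $\psi(v)=Kv^{1/K}$ on $[0,1]$. For $\Lambda\le T$ and $sK\le T$, solving Eq. (1) gives
$$R_s(\Lambda)\asymp\sqrt{sKT}\,(\Lambda/T)^{\frac1{2K}}+(sK)^{\frac K{2K-1}}T^{\frac{K-1}{2K-1}}.$$

**Upper bounds.** A network with $p$ nonzero parameters needs at most $p$ units per hidden layer. At bounded depth there are $(pd)^{O(p)}$ sparsity patterns, and the output is $(pB)^{O(1)}$-Lipschitz in the parameters. Rounding therefore gives a class satisfying Assumption 2.1 with $\log|\mathcal F|=O(p\log(pdBT))$.

Apply Theorem 4.1 with $\delta=1/T$ and Theorem 4.2 with $\bar R=R_s(0)$, and use $R_{bp}\le bR_p$. If the resulting $s$ has $sK>T$, the trivial bound $T\le R_s(0)$ suffices.

**Lower bounds.** Take $s=\lfloor p/19\rfloor$. In Lemma A.3, let $A_0$ be the set where the first coordinate $x^{(1)}$ is below its $v^{1/K}$-quantile. Then $\mu_0=\psi(v)$ and $v_0=v$, so (11) holds.

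Replace the random labelling by $gN$ consecutive intervals of $x^{(1)}$, starting at the bottom, each of conditional probability $\rho/(gN)$ within $A_0$. The labels of the offered arms are now exactly independent with the required distribution. The rest of the proof is unchanged.

Each $h_J$ is a step function of $x^{(1)}$ with at most $2s+1$ jumps. Replace a jump of height $\kappa\in[-1,1]$ at $y$ by the ramp
$$\kappa B\big[(x^{(1)}-y)_+-(x^{(1)}-y-1/B)_+\big].$$
This gives a one-hidden-layer network with at most $6(2s+1)+1\le p$ nonzero parameters, each of magnitude at most $B$. Make the rewards on the ramps noiseless.

The probability that any offered arm lands on a ramp is at most $KT(2s+1)\bar\mu/B\le1/T$. The expected regret therefore changes by at most $1$, and both bounds of Theorem 4.4 carry over. ∎
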